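# Constructing Basis Path Set by Eliminating Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Zhu, Meng, Chen, Wang and Ma states that a basis path set can be found in polynomial time in a fully connected neural network with arbitrary layer widths and arbitrary edge-skipping. We prove it by one application of Gaussian elimination. Starting from the edges, we join paths at one hidden node after another. Joining is an invertible operation, and it leaves just one path with an end at the node. That path has coefficient zero in every input-output path, so it can be deleted. Independence, representation with integer coefficients and the size of the basis all follow from this step. The running time is $\mathcal O(Lm)$ for depth $L$ and $m$ edges, which is within the first term of the original bound.

**Key Words:** basis path, path dependency, node elimination, neural network

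# 1 Introduction

A ReLU network computes the same function when the weights entering a hidden node are multiplied by a positive number and the weights leaving it are divided by that number. The $\mathcal G$-SGD algorithm of Meng et al. [2] removes this redundancy by training the values of basis paths in place of the weights. To use it on a network with skip connections, one first has to find a basis path set.

Zhu et al. [3] did this for networks whose independent substructures share no edges. Zhu, Meng, Chen, Wang and Ma [1] addressed the unrestricted problem with Algorithm DEAH. It selects independent substructures, finds a basis in each, and discards dependent paths along path subdivision chains. Their Theorems 1–3 assert that the result is independent, represents every path, and is obtained in polynomial time.

Related results are known in several fields. Bases of paths are classical in software testing [4,5]. The path-edge matrix of a network with $m$ edges and $H$ hidden nodes has rank $m-H$ [6,2]. For general acyclic networks, Marcotte et al. [7] prove this using a theorem on directed cycles. Verbockhaven [8] proves it by induction on the hidden nodes, with row and column operations on the matrix of all paths.

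The shortest constructive proof we know is that of Matuschke [9, Lemma 15], for source-sink paths in an acyclic graph. It chooses a spanning arborescence and completes each remaining edge to a path. It then orders these paths triangularly to prove independence, and counts dimensions to prove that they span. A dimension count gives real coefficients, so the additions and removals of whole paths required in [1] call for a further argument.

Our correctness proof needs no spanning tree, triangular ordering or dimension count, and it has no separate argument for integrality. The rule for joining paths at a node is the rule of direct and cross paths that [3] uses in networks without edge-skipping. The algebra is the textbook method of elementary integer column operations [10]. Our observation is that the rule consists of such operations, provided that the unused edges are kept in the path set from the start. It can then be applied to the whole network, and edge-skipping needs no attention.

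This paper contributes (i) a short self-contained proof of the main theorem of [1], valid for every acyclic network; (ii) the running time $\mathcal O(Lm)$ for the construction; and (iii) a proof, in Appendix A, that the basis can be taken in the hierarchical form stated in [1]. We obtain these conclusions with a replacement for Algorithm DEAH. Some change is unavoidable: Appendix B shows that DEAH as printed can take exponential time, and that its pseudocode allows a dependent output.

# 2 Preliminary

A regular fully connected network $G=(V,E)$ has layers $O^0,\dots,O^L$ of arbitrary widths, and $O^l_i$ is the $i$-th node of $O^l$. Some pairs of layers $l<k$, not necessarily consecutive, are *joined*. The edges go from every node of $O^l$ to every node of $O^k$ for each joined pair. The nodes of $O^0$ are inputs, those of $O^L$ are outputs, and the other $H$ nodes are hidden. Let $m=|E|$, and let $P$ be the set of paths from an input to an output. We assume that every node lies on a path of $P$, since any other node can be deleted without changing $P$.

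A path has at least one edge, and we identify it with its incidence vector in $\mathbb Z^E$. If $x$ ends where $y$ starts, then $x+y$ is their concatenation. It is a path because $G$ is acyclic.

**Definition 1** (representation) [1,3] A path set $B$ *represents* a path $p$ if $p$ can be reached from a member of $B$ by finitely many additions and removals of members of $B$. Edges are counted with multiplicity, and a path may be removed only when all its edges are present.

This says exactly that $p$ is an integer combination of $B$. Indeed, given such a combination, perform all the additions first. Each removal is then allowed, because the current multigraph is $p$ plus the paths still to be removed. The converse is immediate.

**Definition 2** (basis path set) [1,3] A set $B\subseteq P$ is *independent* if no $p\in B$ is represented by $B\setminus\{p\}$. It is a *basis path set* if it is independent and represents every path of $P$.

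A linearly independent set is independent in this sense. A basis path set is a maximal independent subset of $P$, since it represents any path that could be added.

# 3 Problem Statement

### 3.1 *Basis Path Set Searching* Problem

The problem is to find a basis path set of a given network $G$. The main theorem of [1] says that it can be solved in time

$$\mathcal O(RL^2W_{max}^2)+\mathcal O\big(\max(R,T^2)(L+B_{max}^3)\big).\tag{1}$$

Here $W_{max}$ is the largest layer width. The *substructure paths* are the input-output paths of the network $G^S$ obtained by keeping one node of each layer, and $R$ is the rank of their incidence vectors. The parameters $T$ and $B_{max}$ are the number of chains and the largest size of a substructure basis in DEAH. We will not need the second term of (1).

### 3.2 Path Dependency at One Hidden Node

If $x,x'$ end at a node $v$ and $y,y'$ start there, then

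$$x'+y'=(x'+y)+(x+y')-(x+y).$$

This suggests fixing one incoming path $x$ and one outgoing path $y$, and forming only the concatenations that use one of them. The next section does this at every hidden node.

# 4 Node Eliminating Algorithm (NE)

The algorithm keeps a set $B$ of paths, whose ends may at first be hidden nodes. It has one round for each hidden node.

**Algorithm NE**

**Input:** Network $G=(V,E)$

**Output:** Path set $B$

> Let $B=E$.
>
> **For** each hidden node $v$ **do**
>
> &emsp;Choose $x\in B$ ending at $v$ and $y\in B$ starting at $v$.
>
> &emsp;**Step 1.** Replace each $q\in B\setminus\{y\}$ that starts at $v$ by $x+q$.
>
> &emsp;**Step 2.** Replace each $q\in B$ that ends at $v$, including $x$, by $q+y$.
>
> &emsp;**Step 3.** Delete $y$ from $B$.
>
> **End For**

**Theorem 1** For any order of the hidden nodes and any choices of $x$ and $y$, Algorithm NE outputs $m-H$ linearly independent paths of $P$, and every path of $P$ is an integer combination of them. Hence the output is a basis path set.

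**Proof:** Consider the set of starting nodes and the set of ending nodes of the members of $B$. The round at $v$ removes $v$ from both sets and changes nothing else in them; the ending node of $y$ is kept by $x+y$. So $x$ and $y$ always exist, and finally $B\subseteq P$.

We show that *$B$ is always linearly independent, and every $p\in P$ is always an integer combination of $B$*. This holds for $B=E$. Steps 1 and 2 preserve it, because adding one member to other members is undone by subtracting it.

After Step 2, $y$ is the only member of $B$ with an end at $v$. Write $p=\sum_{q\in B}c_q\,q$, and on both sides count the edges leaving $v$ minus the edges entering $v$. This count is $1$ for $y$, and it is $0$ for $p$ and for every other member of $B$. Thus $c_y=0$, and Step 3 preserves the statement too.

Each round deletes one member, so $m-H$ remain. ∎

**Theorem 2** When the hidden nodes are taken in order of increasing layer, Algorithm NE lists all its output paths in time $\mathcal O(Lm)$. Moreover $Lm\le RL^2W_{max}^2$, so the bound (1) holds.

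**Proof:** Store each member as a list of edges, and keep at each node a list of the members ending there. In this order, the members starting at $v$ at the beginning of its round are just the edges leaving $v$. So Steps 1 and 2 take constant time for each edge added to a member. There are $m$ initial members, and each only grows, to at most $L$ edges. The total time is $\mathcal O(Lm)$.

Take $R$ substructure paths that span all the others. Together they use every joined pair of layers. Each uses at most $L$ pairs, and each pair carries at most $W_{max}^2$ edges. Hence $m\le RLW_{max}^2$. ∎

This completes the proof of the main theorem. Full connection was used only in the comparison with (1). Theorem 1 and the bound $\mathcal O(Lm)$ hold for every acyclic graph without isolated nodes. One takes the sources as inputs, the sinks as outputs, a topological order of the hidden nodes, and the length of a longest path as $L$.

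For example, take nodes $0,\dots,4$ and edges $01,12,23,34,02,24$. With $x=012$ and $y=23$ at node $2$, the rounds at nodes $1,2,3$ give

$$\{012,\,02,\,23,\,24,\,34\},\qquad \{0123,\,023,\,0124,\,34\},\qquad \{01234,\,0234,\,0124\}.$$

The remaining input-output path is $024=0234+0124-01234$.

# 5 Conclusion

The edges of a network are already independent and already represent every path. They fail to be a basis path set only because they have ends at hidden nodes. One elimination round removes these ends at one node and keeps both properties. After $H$ rounds the *Basis Path Set Searching* problem is solved, whatever the layer widths and the skipping edges.

# Appendix A

Theorem 1 of [1] presents the basis as a union of shrunk bases of independent substructures. The proof above does not need this form, but a fixed rule for choosing $x$ and $y$ provides it. For a substructure path $p_r$, let $G_r$ consist of the layers visited by $p_r$ and the edges between layers that are consecutive on $p_r$.

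**Theorem 3** The choices in Algorithm NE can be made, within the time of Theorem 2, so that its output is $B=\bigcup_{r=0}^{R-1}B'_r$. Here $\{p_0,\dots,p_{R-1}\}$ is a maximal independent set of substructure paths, and $B'_r$ is a subset of a basis path set $B_r$ of $G_r$. Every path of $B_r\setminus B$ is represented by $B$.

**Proof:** For a hidden layer $l$, let $l^-$ and $l^+$ be the nearest earlier and later layers joined to it. Give the node $O^l_i$ the predecessor $O^{l^-}_1$ and the successor $O^{l^+}_j$, where $j=\min(i,|O^{l^+}|)$. Following predecessors from $v$ defines a path $a(v)$ from an input to $v$. Following successors defines a path $b(v)$ from $v$ to an output. Put $a(v)=0$ for inputs and $b(v)=0$ for outputs.

Run NE in layer order. At $v$, take $x=a(v)$, and let $y$ be the edge to the successor of $v$, which is still untouched. By induction, $a(u)+e$ is a member for every edge $e=(u,v)$ when the round at $v$ begins. If $u$ is an input, this is $e$ itself. Otherwise the round at $u$ formed it, in Step 2 if $e$ was the chosen edge and in Step 1 if not. In particular $a(v)$ is available, and one pointer per node suffices to find it. Later applications of Step 2 extend $a(u)+e$ along $b(v)$. Every output member grew from an edge in this way, so the output is

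$$B(G)=\{\,a(u)+e+b(v)\mid e=(u,v)\in E\,\},\tag{2}$$

where different edges may give the same path.

Apply the same rule to $G^S$ and to each $G_r$, and set $\{p_0,\dots,p_{R-1}\}=B(G^S)$ and $B_r=B(G_r)$. These are basis path sets by Theorem 1.

Let $p=a(u)+e+b(v)\in B(G)$. Since $l^-$ and $l^+$ depend only on the layer, the layer sequence of $p$ is given by (2) in $G^S$, so it is some $p_r$. In $G_r$, the hidden nodes of $a(u)$ keep their predecessors and those of $b(v)$ keep their successors. Hence $p\in B_r$, by (2) in $G_r$. Now take $B'_r=B(G)\cap B_r$. The last assertion follows from Theorem 1, because $B_r\subseteq P$. ∎

Each $B_r$ here is a possible output of Algorithm Subroutine of [1,3], with the successor edges as direct paths and $a(v)$ as the selected path $p^*$. If all consecutive layers are joined, $B(G^S)$ contains the underlying substructure path through all layers, as in [1].

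# Appendix B

Two examples explain why we replace Algorithm DEAH. They concern the pseudocode in [1] and are not used in our proofs.

**Running time.** Let all layers have width one, and join every pair of layers. Then $m=L(L+1)/2$, while the set $P^S$ of substructure paths has $2^{L-1}$ members. Step 1 of DEAH loops over all of them. But $W_{max}=B_{max}=1$ and $T\le R\le m$, so (1) is polynomial in $L$. The inequality $|P^S|\le m$, used in the proof of [1, Theorem 3], fails here. Theorem 2 above shows that the bound (1) is nevertheless attainable.

**Independence.** Take the layers $\{s_1,s_2\},\{u\},\{z\},\{v_1,v_2\},\{t_1,t_2\}$. Join consecutive layers, and also layers $1$ and $3$. There are two substructures: $G_0$ uses $z$, and $G_1$ skips it.

In Subroutine, let $uv_1$ and $zv_1$ be direct paths. Select $p^*=s_1u$ at $u$ in both substructures, and $p^*=s_2uz$ at $z$. The members through $v_2$ are then $s_1uv_2t_i$ in $B_1$ and $s_2uzv_2t_i$ in $B_0$, for $i=1,2$.

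DEAH keeps all of $B_1$. Its procedure SDVChain can discard a member of $B_0$ with unshared part $uzv_2$ only if some such member has the same shared part as a member of $B_1$. No member of $B_1$ contains both $s_2$ and $v_2$. So all four paths survive, although

$$s_2uzv_2t_1=s_2uzv_2t_2+s_1uv_2t_1-s_1uv_2t_2 .$$

The proof of Claim 1 in [1] asks for a common selection rule in all substructures, without specifying one. Such a rule would have to exclude this run, even though $z$ lies in only one substructure. Theorem 1 above places no condition on the choices.
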